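\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wh}{\widehat}
\newcommand{\thalf}{\tfrac12}
\newcommand{\cc}{{\rm c}}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{example}[proposition]{Example}

\title{Nonconvergence of a Feasible DC Algorithm on Semi-Algebraic Programs without the Pointwise Slater Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Pang, Razaviyayn and Alvarado gave a proximal algorithm for difference-of-convex (dc) programs with a nonsmooth dc constraint. They proved that each accumulation point satisfying their pointwise Slater condition is B-stationary. We ask whether the whole sequence converges when the data are semi-algebraic, and obtain three results. (i) Without the Slater condition it need not converge, even for a linear objective and quadratic constraints. For each $d$ there is a single such program on which every nonempty compact connected subset of $\R^d$ is, up to homeomorphism, the set of accumulation points for some starting point. On another such program, convergence is undecidable. (ii) The same accumulation sets occur for the proximal convex-concave procedure, with one differentiable semi-algebraic dc constraint for which the Slater condition fails only at global minimizers. (iii) For semi-algebraic data, a bounded sequence has finite length if the Slater condition holds at one accumulation point, or if the convex parts of the constraints are polyhedral.
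\end{abstract}

\section{Introduction}

A standard way to treat a difference-of-convex (dc) constraint is to linearize its concave part at the current point, which gives a convex subset of the feasible set. This is the convex-concave procedure \cite{SL,TD}. Pang, Razaviyayn and Alvarado \cite{PRA} developed a version, their Algorithm II, for constraints whose subtracted part is a maximum of finitely many differentiable convex pieces. It solves a proximal subproblem for each nearly active piece and keeps the best outcome. The iterates $x^\nu$ are feasible, and the objective $\zeta$ satisfies
\begin{equation}\label{eq:decrease}
\zeta(x^{\nu+1})+\thalf\|x^{\nu+1}-x^\nu\|^2\le\zeta(x^\nu).
\end{equation}
Every accumulation point that satisfies a pointwise Slater constraint qualification (CQ) is B(ouligand)-stationary \cite[Proposition 15]{PRA}.

For convergence of the whole sequence, \cite[Section 6]{PRA} points to two tools. The first applies when some accumulation point is isolated. The second is the theory of Attouch, Bolte and Svaiter \cite{ABS} for semi-algebraic problems, whose applicability is left open there. This leads to three questions about Algorithm II with semi-algebraic data.
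\begin{description}
\item[\rm (a)] Must a bounded sequence of iterates converge? If not, what can its set of accumulation points be?
\item[\rm (b)] Does it help if the constraint is differentiable and every subproblem is strictly feasible?
\item[\rm (c)] The paper \cite{PRA} characterizes B-stationarity under either of two CQs, the pointwise Slater CQ and a polyhedrality condition. Does each of them imply convergence?
\end{description}

Positive results are known in neighboring settings. Without a dc constraint, Le Thi, Huynh and Pham Dinh \cite[Theorem 3.3]{LHP} prove sequential convergence for algorithms of this type under a {\L}ojasiewicz inequality, when the pieces are strongly convex with locally Lipschitz gradients; see also \cite{LZS}. Bolte and Pauwels \cite{BP16} treat inner convex approximations of a regular semi-algebraic feasible set under continuity and qualification conditions. Yu, Pong and Lu \cite{YPL} treat smooth constraints under the Mangasarian--Fromovitz CQ. The familiar examples of nonconvergence use functions that are not semi-algebraic \cite{AMA,BP22}, or methods that do not satisfy (\ref{eq:decrease}), such as the coordinate search in \cite{Powell}. We have found no semi-algebraic counterexample in the literature for Algorithm II or for the proximal convex-concave procedure.

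Our main contribution answers (a). By (\ref{eq:decrease}), the accumulation points of a bounded sequence form a {\sl continuum}, that is, a nonempty compact connected set. Section \ref{sec:quadratic} shows that there is no further topological restriction, even with a linear objective and quadratic constraints. One fixed program in $4d+6$ variables produces a homeomorphic copy of every continuum in $\R^d$ as the starting point varies. On another fixed program, it is undecidable whether the iterates converge, and also whether their accumulation points are B-stationary. In these examples all the motion comes from the nearly active pieces, which are the distinctive feature of the algorithm.

The quadratic examples violate the pointwise Slater CQ at every feasible point. Section \ref{sec:smooth} removes this degeneracy, at the price of non-quadratic data, and answers (b) in the negative. There the constraint has one piece with a Lipschitz gradient on the feasible set, the CQ holds at every nonoptimal point, and again every continuum occurs. We also obtain nonconvergence from a relatively open set of starting points.

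Section \ref{sec:positive} answers (c) in the affirmative. The Slater case is what one would expect from \cite{BP16,LHP}. The polyhedral case needs a different argument because the multipliers can be unbounded. Both CQs are used in \cite{PRA} to derive the same identity between tangent cones. The examples of Section \ref{sec:smooth} satisfy that identity, so the identity alone does not give convergence.

\section{The Algorithm and its Accumulation Sets}

We consider the program
\begin{equation}\label{eq:P}
\begin{array}{ll}
\displaystyle\operatorname*{minimize}_{x\in X} & \displaystyle\zeta(x)\triangleq\phi(x)-\max_{1\le i\le I}\psi_i(x)\\[0.12in]
\mbox{subject to} & \displaystyle\phi_\cc(x)\le\varphi_\cc(x)\triangleq\max_{1\le j\le L}\psi_{\cc,j}(x).
\end{array}
\end{equation}
Here $X\subseteq\R^n$ is closed and convex. The functions $\phi,\phi_\cc,\psi_i,\psi_{\cc,j}$ are convex on an open convex set containing $X$, and $\psi_i,\psi_{\cc,j}$ are continuously differentiable. Let $\wh X$ be the feasible set, and let $\wh X^j\triangleq\{x\in X\mid\phi_\cc(x)\le\psi_{\cc,j}(x)\}$. A point $x\in\wh X$ is {\sl B-stationary} if $\zeta'(x;y)\ge0$ for every $y$ in the Bouligand tangent cone ${\cal T}_{\wh X}(x)$.

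Let ${\cal M}_\varepsilon(x)$ and ${\cal M}_{\cc,\varepsilon}(x)$ be the sets of indices $i$ and $j$ that attain the two maxima in (\ref{eq:P}) to within $\varepsilon$. An index is {\sl active} if it belongs to the corresponding set with $\varepsilon=0$. Define
\begin{align*}
Q_i(y;x)&\triangleq\phi(y)-\psi_i(x)-\nabla\psi_i(x)^T(y-x)+\thalf\|y-x\|^2,\\
c_j(y;x)&\triangleq\phi_\cc(y)-\psi_{\cc,j}(x)-\nabla\psi_{\cc,j}(x)^T(y-x),\qquad
\wh Y^j(x)\triangleq\{y\in X\mid c_j(y;x)\le0\}.
\end{align*}

\begin{center}
\fbox{\parbox{0.95\textwidth}{{\bf Algorithm II} \cite{PRA}. Fix $\varepsilon>0$ and $x^0\in\wh X$. At $x^\nu$, each pair $(i,j)\in{\cal M}_\varepsilon(x^\nu)\times{\cal M}_{\cc,\varepsilon}(x^\nu)$ supplies a {\sl candidate}. It is the minimizer of $Q_i(\bullet;x^\nu)$ on $\wh Y^j(x^\nu)$, or $x^\nu$ itself if this set is empty. The next iterate $x^{\nu+1}$ is a candidate $y$ with the least value of $\zeta(y)+\thalf\|y-x^\nu\|^2$.}}
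\end{center}

With $I=L=1$ this is the proximal convex-concave procedure. If $x\in\wh X$ and $i,j$ are active at $x$, then $x\in\wh Y^j(x)$ and $Q_i(x;x)=\zeta(x)$. Let $V_{ij}(x)$ be the minimum of $Q_i(\bullet;x)$ on $\wh Y^j(x)$. The convexity of $\psi_i$ gives the following form of (\ref{eq:decrease}), for every pair active at $x^\nu$:
\begin{equation}\label{eq:value}
\zeta(x^{\nu+1})+\thalf\|x^{\nu+1}-x^\nu\|^2\le V_{ij}(x^\nu)\le\zeta(x^\nu).
\end{equation}

The {\sl pointwise Slater CQ} holds at $x\in\wh X$ if for each active $j$ there is $y\in X$ with $c_j(y;x)<0$. In this form it holds automatically when $\phi_\cc(x)<\varphi_\cc(x)$. The {\sl polyhedral CQ} holds if $X$ is a polyhedron and $\phi_\cc$ is a maximum of finitely many affine functions. Suppose that $\phi_\cc(x)=\varphi_\cc(x)$ and that $j$ is active. By \cite[Proposition 4 and the proof of Proposition 7]{PRA}, either CQ implies
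\begin{equation}\label{eq:cones}
{\cal T}_{\wh Y^j(x)}(x)={\cal T}_{\wh X^j}(x)=\{y\in{\cal T}_X(x)\mid\phi_\cc'(x;y)\le\nabla\psi_{\cc,j}(x)^Ty\}.
\end{equation}

\subsection{A digression: Walks with a prescribed accumulation set}

We call the set of accumulation points of a sequence its {\sl accumulation set}. By Ostrowski's theorem \cite{Ostrowski}, this set is a continuum whenever the sequence is bounded and its steps tend to zero. By (\ref{eq:decrease}), the theorem applies to every bounded sequence generated by Algorithm II. We need the following elementary converse, which is proved in the appendix. Let $e^1,\dots,e^{2d}$ be the signed coordinate vectors of $\R^d$.

\begin{lemma}\label{lm:walk}
Let $\Gamma\subseteq[-1,1]^d$ be a continuum. Let $1\ge h_0\ge h_1\ge\cdots>0$ satisfy $h_\nu\to0$ and $\sum_\nu h_\nu=\infty$. There are $\omega_0\in\Gamma$ and indices $j_\nu$ such that the walk $\omega_{\nu+1}=\omega_\nu+h_\nu e^{j_\nu}$ stays in $[-2,2]^d$ and has accumulation set $\Gamma$.
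\end{lemma}

\section{Nonconvergence: Quadratic Data}\label{sec:quadratic}

We say that (\ref{eq:P}) has {\sl quadratic data} if $\zeta=\phi$ is linear (with $I=1$ and $\psi_1=0$), $\phi_\cc=0$, each $\psi_{\cc,j}$ is a convex quadratic, and $X$ is a compact set defined by finitely many linear and convex quadratic inequalities. Such a program satisfies the boundedness assumptions of \cite[Proposition 15]{PRA}.

We will make Algorithm II execute a given recursion. The state is kept in two blocks of variables. Linearizing a piece of the constraint freezes one block and forces the other to be its successor. The objective then makes the two blocks take turns. Two alternating copies of a computation are a familiar device in discrete local search \cite{SY}.

\subsection{Simulating a switched recursion}

A {\sl switched recursion} consists of pairwise disjoint nonempty polytopes $D_j=\{v\in\R^r\mid H_jv\le f_j\}$ and affine maps $G_j:\R^r\to\R^r$ and $F_j:\R^d\to\R^d$, for $j=1,\dots,m$. A {\sl run} starts from $z_0\in(0,\thalf]$, $v_0\in\bigcup_jD_j$ and $w_0\in\R^d$, and follows the rule
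\begin{equation}\label{eq:recursion}
z_{\nu+1}=z_\nu-z_\nu^2,\qquad v_{\nu+1}=G_j(v_\nu),\qquad w_{\nu+1}=w_\nu+z_\nu F_j(w_\nu)\qquad\mbox{if }v_\nu\in D_j.
\end{equation}
It ends if $v_\nu$ lies in none of the $D_j$. The run is {\sl admissible} if every $w_\nu$ lies in $[-2,2]^d$. Since $1\le1/z_{\nu+1}-1/z_\nu\le2$, an infinite run has $z_\nu\downarrow0$, $\sum_\nu z_\nu=\infty$ and $\sum_\nu z_\nu^2=z_0$.

The variable $v_\nu$ takes long steps, so we store it in scaled form and put $p_\nu\triangleq(z_\nu,z_\nu v_\nu,w_\nu)$. For $p=(z,u,w)$, write $z(p)$ for its first coordinate and set
\[
T_j(p)\triangleq\big(\,z-z^2,\ (1-z)\,zG_j(u/z),\ w+zF_j(w)\,\big).
\]
The expression $zG_j(u/z)$ is linear in $(z,u)$, so $T_j$ is a polynomial map of degree two. Let $\rho_j(p,q)\ge0$ be the largest entry of the three vectors $q-T_j(p)$, $T_j(p)-q$ and $H_ju-zf_j$. When $z>0$, we have $\rho_j(p,q)=0$ if and only if $u/z\in D_j$ and $q=T_j(p)$.

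Choose $R$ so that $[-R,R]^r$ contains every $D_j$ and every $G_j(D_j)$, and let $P\triangleq[0,\thalf]\times[-R,R]^r\times[-2,2]^d$. Call $(p,q)\in P\times P$ a {\sl transition} if $z(p)>0$ and $\rho_j(p,q)=0$ for some $j$. Consecutive points of an admissible run form a transition. In a transition, the $z$- and $u$-components of both points are $O(z(p))$. Hence there is $\gamma>0$ such that all transitions satisfy
\begin{equation}\label{eq:gamma}
\max\{\,\|q-p\|,\ \rho_l(p,q),\ \rho_l(q,p)\,\}\le\gamma\,z(p),\qquad l=1,\dots,m.
\end{equation}
Choose $K>0$ so that $K\|p\|^2$ plus or minus any component of any $T_j(p)$ is convex. Choose $S$ at least as large as $K\|p\|^2+\rho_j(p,q)$ for all $p,q\in P$ and all $j$.

The program has the variable $x=(a,b,s,t,\sigma)$, where $a,b\in\R^{1+r+d}$, $s,t\in\R$ and $\sigma\in\R^m$. The set $X$ is defined by $a,b\in P$, by $s,t\le S$, and by the following inequalities for all $j$:
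\begin{equation}\label{eq:X}
\begin{array}{c}
K\|a\|^2+\rho_j(a,b)\le s+\sigma_j,\qquad K\|b\|^2+\rho_j(b,a)\le t+\sigma_j,\\[5pt]
0\le\sigma_j\le\gamma\,(z(a)+z(b)).
\end{array}
\end{equation}
For a constant $M>0$, the remaining data are $\phi_\cc=0$ and
\begin{equation}\label{eq:data}
\zeta(x)=M(z(a)+z(b)),\qquad\psi_{\cc,j}(x)=K\|a\|^2-s-\sigma_j,\qquad\psi_{\cc,m+j}(x)=K\|b\|^2-t-\sigma_j.
\end{equation}
This program has quadratic data, with $n=2(r+d)+m+4$ and $L=2m$. It is symmetric under the exchange of $(a,s)$ and $(b,t)$. By (\ref{eq:gamma}), each transition gives a feasible point
\[
\xi(p,q)\triangleq\Big(\,p,\ q,\ K\|p\|^2,\ K\|q\|^2+\max_l\rho_l(q,p),\ (\rho_l(p,q))_{l=1}^m\,\Big).
\]
Finally, define the embedding $\iota(w)\triangleq((0,0,w),(0,0,w),K\|w\|^2,K\|w\|^2,0)$.

\begin{proposition}\label{pr:simulation}
For every switched recursion there are constants $M,\kappa>0$ with the following property. Let $\varepsilon>0$, and take an admissible run with $z_0\le\kappa\varepsilon$. Started at $x^0=\xi(p_0,p_1)$, Algorithm II has uniquely determined iterates, and:
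\begin{description}
\item[\rm (a)] If the run is infinite and $W$ is the accumulation set of $\{w_\nu\}$, then the accumulation set of $\{x^\nu\}$ is $\iota(W)$. It consists of global minimizers.
\item[\rm (b)] If the run is finite, then $\{x^\nu\}$ is eventually constant, and its limit is not B-stationary.
\end{description}
\end{proposition}

\begin{proof}
Let $j\le m$ and $y=(a',b',s',t',\sigma')\in X$. The inequality $c_j(y;x)\le0$ reads
\[
s'+\sigma_j'\le K\|a'\|^2-K\|a'-a\|^2.
\]
Comparing it with (\ref{eq:X}), we obtain
\begin{equation}\label{eq:freeze}
\wh Y^j(x)=\{\,y\in X\mid a'=a,\ \ \rho_j(a,b')=0,\ \ s'+\sigma_j'=K\|a\|^2\,\}.
\end{equation}
The symmetric formula holds for $\wh Y^{m+j}(x)$.

Put $\bar R\triangleq\max_{p\in P}\|p\|$, $C\triangleq4\gamma(1+2K\bar R)$ and $\kappa\triangleq1/(C+2\gamma)$. We claim that, as long as $p_{\nu+1}$ exists, the iterate with even index $\nu$ satisfies
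\begin{equation}\label{eq:invariant}
(a,b)=(p_\nu,p_{\nu+1}),\qquad\big|s-K\|a\|^2\big|\le2\gamma z_\nu,\qquad\big|t-K\|b\|^2\big|\le Cz_\nu,
\end{equation}
and the iterate with odd index satisfies the same relations with $(a,s)$ and $(b,t)$ exchanged. The claim holds for $\nu=0$. By symmetry, it suffices to treat the step from an odd index. Thus let $x^\nu=(a,b,s,t,\sigma)$ with $a=p_{\nu+1}$ and $b=p_\nu$.

All $2m$ pieces have values in $[-(C+2\gamma)z_\nu,0]$ at $x^\nu$, so each supplies a candidate. By the symmetric form of (\ref{eq:freeze}) and the disjointness of the $D_j$, the candidates of the pieces $m+1,\dots,2m$ leave $(a,b)$ unchanged. Hence they leave $\zeta$ unchanged. For $j\le m$, the set $\wh Y^j(x^\nu)$ is empty unless $v_{\nu+1}\in D_j$. So if the run ends at $p_{\nu+1}$, then $x^{\nu+1}=x^\nu$.

Otherwise exactly one of these $m$ sets is nonempty; it contains $\xi(p_{\nu+1},p_{\nu+2})$. Its candidate $x^+$ satisfies
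\[
(a^+,b^+)=(p_{\nu+1},p_{\nu+2}),\qquad\big|s^+-K\|a^+\|^2\big|=\sigma_j^+\le2\gamma z_{\nu+1}.
\]
Optimality of $x^+$ with respect to the coordinate $t$ gives
\[
t^+=\max\Big\{\,t,\ \ K\|b^+\|^2+\max_l\big(\rho_l(b^+,a^+)-\sigma_l^+\big)\Big\}.
\]
The second entry is within $2\gamma z_{\nu+1}$ of $K\|b^+\|^2$. For the first entry, we use $|t-K\|b\|^2|\le2\gamma z_\nu$, $\|b^+-b\|\le2\gamma z_\nu$ and $z_\nu\le2z_{\nu+1}$ to get
\[
\big|t-K\|b^+\|^2\big|\le2\gamma z_\nu+4K\bar R\gamma z_\nu\le Cz_{\nu+1}.
\]
Thus $x^+$ satisfies (\ref{eq:invariant}) with index $\nu+1$. These estimates and the bounds on $\sigma$ in (\ref{eq:X}) also give $\|x^+-x^\nu\|\le C'z_\nu$, where $C'$ depends on neither $M$ nor the run. On the other hand,
\[
\zeta(x^\nu)-\zeta(x^+)=M(z_\nu-z_{\nu+2})\ge Mz_\nu^2.
\]
Take $M>C'^2/2$. Then $x^+$ is strictly better than every other candidate, so $x^{\nu+1}=x^+$. This proves the claim and the uniqueness of the iterates.

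(a) By (\ref{eq:X}) and (\ref{eq:invariant}), $x^\nu-\iota(w_\nu)\to0$. The objective vanishes on $\iota(W)$ and is nonnegative on $X$.

(b) We have seen that the iterates stop at some $x$. By symmetry, assume that its blocks are $a=(z,u,w)$ with $z>0$ and $u/z\in D_j$, and $b=T_j(a)$. All the numbers $\rho_l(a,b)$ and $\rho_l(b,a)$ except $\rho_j(a,b)$ are positive, so $x\in\wh X^j$. For $\theta\in[0,1)$, the points
\[
a(\theta)=((1-\theta)z,(1-\theta)u,w),\qquad b(\theta)=T_j(a(\theta))
\]
form a transition. With these two blocks fixed, membership in $\wh X^j$ is a system of linear inequalities in $(s,t,\sigma)$. The system is solvable, as $\xi(a(\theta),b(\theta))$ shows. Its matrix is constant and its right-hand side is Lipschitz in $\theta$. By Hoffman's error bound \cite{Hoffman}, there is $x(\theta)\in\wh X^j$ with these blocks and with $\|x(\theta)-x\|=O(\theta)$. Moreover $\zeta(x(\theta))\le\zeta(x)-M\theta z$. Any cluster point of $(x(\theta)-x)/\theta$ as $\theta\downarrow0$ is therefore a tangent direction along which $\zeta$ decreases.
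\end{proof}

\subsection{Consequences}

\begin{example}\label{ex:circle}
Omit the variable $v$, so that $r=0$ and $m=1$. Identify $\R^2$ with $\mathbb C$, and let $F_1(w)={\rm i}w$ and $w_0=1$. Then $w_{\nu+1}=(1+{\rm i}z_\nu)w_\nu$. The numbers $|w_\nu|^2$ increase and are at most $e^{z_0}$, so the run is admissible. The arguments grow by $\arctan z_\nu$; these increments tend to zero and have infinite sum. We obtain a program with quadratic data, nine variables and two pieces, on which the accumulation set of Algorithm II is a circle.\hfill$\Box$
\end{example}

The next proposition is our main result. The program depends only on $d$; the continuum is encoded in the starting point.

\begin{proposition}\label{pr:continua}
For each $d\ge1$ there is a program with quadratic data, with $n=4d+6$ and $L=4d$, that has the following property. For every $\varepsilon>0$ and every continuum $\Gamma\subseteq[-1,1]^d$, there is a feasible starting point from which the iterates of Algorithm II are uniquely determined and have accumulation set $\iota(\Gamma)$. This set consists of global minimizers, and a coordinate projection maps it homeomorphically onto $\Gamma$.
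\end{proposition}

\begin{proof}
Take $r=1$, $m=2d$, $D_j=[2j-1,2j]$ and $F_j\equiv e^j$. Let $G_j$ map $D_j$ affinely onto $[1,2m]$. Put $z_0=\min\{\thalf,\kappa\varepsilon\}$, and apply Lemma \ref{lm:walk} with $h_\nu=z_\nu$ to obtain $\omega_0$ and $\{j_\nu\}$. For each $k$, the values $v_0$ for which $v_\nu\in D_{j_\nu}$ for all $\nu\le k$ form a nonempty compact interval. These intervals are nested, so they have a common point $v_0$. The run from $(z_0,v_0,\omega_0)$ is infinite and has $w_\nu=\omega_\nu$. Now apply Proposition \ref{pr:simulation}(a).
\end{proof}

Together with Ostrowski's theorem, this determines the accumulation sets on programs with quadratic data. Up to homeomorphism, they are exactly the continua in Euclidean spaces.

It is well known that piecewise affine maps can encode computations \cite{KCG}. This gives a second consequence.

\begin{corollary}\label{co:undecidable}
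There is a program with rational quadratic data such that, for each fixed $\varepsilon>0$, the following questions about a rational feasible starting point are undecidable: whether Algorithm II converges, and whether all its accumulation points are B-stationary. This holds even among starting points with uniquely determined iterates.
\end{corollary}

\begin{proof}
There is a two-counter machine for which halting from given initial counter values is undecidable \cite[Chapter 14]{Minsky}. Encode the configuration with instruction number $i$ and counters $k_1,k_2$ by $v=(i,2^{-k_1},2^{-k_2})$. For the $D_j$, take the sets $\{i\}\times J_1\times J_2$, where $i$ is a nonhalting instruction and each of $J_1,J_2$ is $\{1\}$ or $[0,\thalf]$. On each of these sets the zero tests have fixed outcomes, so one step of the machine is a rational affine map $G_j$. Take every $F_j$, and $w_0$, as in Example \ref{ex:circle}. All constants in the construction, and $z_0$, can be chosen rational.

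If the machine halts, Proposition \ref{pr:simulation}(b) gives convergence to a point that is not B-stationary. If it does not halt, the accumulation set is a circle of global minimizers, which are B-stationary.
\end{proof}

Two features of these programs deserve comment.

\medskip
$\bullet$ By (\ref{eq:freeze}), the candidate of an active piece is always the current point. With $\varepsilon=0$ the algorithm would never move. Every step comes from the enlargement of the active set that \cite{PRA} introduced to secure B-stationarity.

\medskip
$\bullet$ Since $\varphi_\cc\le0$ on $X$, the pointwise Slater CQ fails at all feasible points. The same is true of the dc formulation of complementarity constraints in \cite[Section 4]{PRA}. We show next that nonconvergence needs much less degeneracy.

\section{Nonconvergence: One Differentiable Piece}\label{sec:smooth}

In this section $I=L=1$, so $\varepsilon$ plays no role. We again use two blocks of variables, but freeze them only approximately.

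\subsection{The construction}

Let $P\triangleq[0,\frac14]\times[-3,3]^{N-1}$, and again let $z(p)$ be the first coordinate of $p$. Let $T:P\to\R^N$ be semi-algebraic, Lipschitz continuous, and twice continuously differentiable where $z>0$. Assume that for some $\gamma>0$ and all $p\in P$ with $z=z(p)>0$,
\begin{equation}\label{eq:T}
z(T(p))=z-z^3,\qquad\|T(p)-p\|\le\gamma z^2,\qquad\|\nabla^2T(p)\|\le\gamma z^{-2}.
\end{equation}
For $x=(a,s,b,t)\in\R^{2N+2}$, put $g_1(x)\triangleq\|a\|^2-s$ and $g_2(x)\triangleq\|b\|^2-t$. For $p\in P$, let $A(p)$ be the point with
\[
a=T(p),\qquad b=p,\qquad g_1=3z(p)^8,\qquad g_2=2z(p)^8.
\]
Let $B(p)$ be its image under the exchange of $(a,s)$ and $(b,t)$. We call the points $A(p)$ and $B(p)$ {\sl generators}, and we let $X$ be their convex hull. This set is compact. It is semi-algebraic by the theorems of Carath\'eodory and Tarski--Seidenberg.

For $g\in\R^2$ define
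\[
\Theta(g)\triangleq\max_{\mu\in\R^2_+}\Big\{\mu^Tg-\thalf(\mu_1^2+\mu_2^2)-\tfrac34\mu_1\mu_2\Big\}.
\]
This function is nonnegative, convex, piecewise quadratic, and nondecreasing in each argument. It is the conjugate of a strongly convex function, so its gradient is the maximizing $\mu$ and is Lipschitz. The optimality conditions for $\mu$ give
\begin{equation}\label{eq:Theta}
\Theta(g)=\thalf g_1^2\quad\mbox{and}\quad\nabla\Theta(g)=(g_1,0)\qquad\mbox{if }g_1>0\mbox{ and }g_2\le\tfrac34g_1.
\end{equation}
The program associated with $T$ is
\begin{equation}\label{eq:smooth}
\operatorname*{minimize}_{x\in X}\ \zeta(x)\triangleq z(a)+z(b)\qquad\mbox{subject to}\quad0\le\psi_\cc(x)\triangleq\Theta(g_1(x),g_2(x))+\zeta(x)^{18}.
\end{equation}

The function $\psi_\cc$ is convex and semi-algebraic on $\R^{2N+2}$, with a locally Lipschitz gradient. It is nonnegative, so the dc constraint is redundant and $\wh X=X$. (A variant with a nonredundant constraint is given at the end of the section.) The optimal value is zero, and $\psi_\cc>0$ at every nonoptimal point of $X$. Where $\psi_\cc(x)=0$, we have $\nabla\psi_\cc(x)=0$, and all three cones in (\ref{eq:cones}) equal ${\cal T}_X(x)$. Thus {\sl the pointwise Slater CQ holds at every nonoptimal feasible point, and {\rm (\ref{eq:cones})} holds wherever the constraint is binding.}

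For $x\in X$, let $x^+$ be the next iterate. The map $x\mapsto x^+$ is continuous at every $x$ with $\psi_\cc(x)>0$. To see this, let $x_k\to x$ in $X$ and $y\in\wh Y^1(x)$. For $\theta\in(0,1]$, the point $(1-\theta)y+\theta x$ lies in $\wh Y^1(x_k)$ for all large $k$. Hence every cluster point of $\{x_k^+\}$ solves the subproblem at $x$, whose solution is unique.

\begin{lemma}\label{lm:step}
There are $C_0,z_*>0$ with the following property. Let $p\in P$ satisfy $0<z\triangleq z(p)\le z_*$ and $q\triangleq T(p)\in P$. If $x\in X$ and $\|x-A(p)\|\le z^9$, then
\[
x^+=B(p^+)\qquad\mbox{for some }p^+\in P\mbox{ with }\|p^+-q\|\le C_0z^4.
\]
The same statement holds with $A$ and $B$ exchanged.
\end{lemma}

\begin{proof}
All constants below depend only on $T$, and $z$ is taken small enough for each estimate. The value of $C$ may change from line to line. The proof has four steps.

\medskip
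{\sl Step 1: the linearized constraint.} We have $g_1(x)=3z^8+O(z^9)$, $g_2(x)=2z^8+O(z^9)$ and $\zeta(x)=O(z)$, so (\ref{eq:Theta}) applies at $x$. Write $a(y)$ for the first block of $y$. Then
\[
g_1(x)+\nabla g_1(x)^T(y-x)=g_1(y)-\|a(y)-a(x)\|^2.
\]
After division by $g_1(x)$, the linearized constraint becomes $\ell(y)\ge0$, where $\ell$ is the affine function
\begin{equation}\label{eq:ell}
\ell(y)=g_1(y)-\rho(y)^2-\tfrac32z^8+e(y),\qquad\rho(y)\triangleq\|a(y)-q\|.
\end{equation}
Here $e$ is affine and all its coefficients are $O(z^9)$.

\medskip
{\sl Step 2: the step is short.} Let $y$ be a generator and $z'\triangleq z(a(y))\le\frac14$. Then $0\le g_k(y)\le6z'^{\,8}$ for $k=1,2$, and the two vector blocks of $y$ differ by $O(z'^{\,2})$. Either $z'\le2z$, or $z'\le2\rho(y)$. In the second case $6z'^{\,8}\le\thalf\rho(y)^2$. Hence in both cases
\begin{equation}\label{eq:generator}
\ell(y)\le Cz^8-\thalf\rho(y)^2,\qquad\|y-x\|\le C(z^2+\rho(y)).
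\end{equation}
Write $x^+=\sum_k\theta_ky^k$ as a convex combination of generators. Since $\ell(x^+)\ge0$, the first inequality gives $\sum_k\theta_k\rho(y^k)^2=O(z^8)$. Therefore
\begin{equation}\label{eq:mean}
\sum_k\theta_k\rho(y^k)=O(z^4),\qquad\|x^+-x\|=O(z^2).
\end{equation}

\medskip
{\sl Step 3: the multiplier has order $z^{-4}$.} Since $\ell(x)>0$, the subproblem has a multiplier $\lambda\ge0$ with $\lambda\ell(x^+)=0$. Put $\eta\triangleq\nabla\zeta+x^+-x$ and $\bar y\triangleq B(q)$. Then $x^+$ minimizes on $X$ the affine function
\[
\Lambda(y)\triangleq\eta^T(y-\bar y)-\lambda\ell(y).
\]
We claim that
\begin{equation}\label{eq:eta}
\eta^T(y-\bar y)\ge\begin{cases}-C\rho(y)&\mbox{if }y\in B(P),\\ \thalf z^3-C\rho(y)&\mbox{if }y\in A(P).\end{cases}
\end{equation}
The first case holds because $B$ is Lipschitz and $\rho(B(\pi))=\|\pi-q\|$. In the second case, $\zeta(y)\ge2z(a(y))\ge2z(q)-2\rho(y)$, while $\zeta(\bar y)=2z(q)-z(q)^3$. Moreover $(x^+-x)^T(y-\bar y)=O(z^4+z^2\rho(y))$ by (\ref{eq:generator}) and (\ref{eq:mean}). This proves (\ref{eq:eta}).

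Averaging (\ref{eq:eta}) over the $y^k$ gives a constant $C_1>0$ with
\begin{equation}\label{eq:min}
\min_X\Lambda=\eta^T(x^+-\bar y)\ge-C_1z^4.
\end{equation}
We test this bound at two points. First, $\ell(\bar y)=\thalf z^8+O(z^9)$, so $\Lambda(\bar y)\le-\frac14\lambda z^8$. Second, let $\pi\in P$ be obtained from $q$ by lowering the first coordinate by $C_1z^4$. Then
\[
\eta^T(B(\pi)-\bar y)=-2C_1z^4+O(z^6),\qquad\ell(B(\pi))\ge-C_1^2z^8,
\]
so $\Lambda(B(\pi))\le-\frac32C_1z^4+\lambda C_1^2z^8$. Comparing both values with (\ref{eq:min}), we find
\begin{equation}\label{eq:lambda}
\min_X\Lambda\le0,\qquad\frac{z^{-4}}{2C_1}\le\lambda\le4C_1z^{-4}.
\end{equation}

\medskip
{\sl Step 4: only one generator minimizes $\Lambda$.} By (\ref{eq:generator}) and (\ref{eq:eta}), every generator satisfies
\begin{equation}\label{eq:Lambda}
\Lambda(y)\ge\thalf\lambda\rho(y)^2-C\rho(y)-C\lambda z^8,
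\end{equation}
and for $y\in A(P)$ we may add $\thalf z^3$ to the right-hand side. By (\ref{eq:lambda}), the right-hand side of (\ref{eq:Lambda}) is at least $-O(z^4)$ for all values of $\rho(y)$. Hence $\Lambda>0$ on $A(P)$. A minimizing generator therefore has the form $B(\pi)$, and (\ref{eq:lambda}) and (\ref{eq:Lambda}) give $\|\pi-q\|\le C_0z^4$ for a constant $C_0$.

On the convex set $\{\pi\in P\mid\|\pi-q\|\le C_0z^4\}$, formula (\ref{eq:ell}) yields
\[
\Lambda(B(\pi))=\lambda\|\pi-q\|^2-2\lambda z(\pi)^8+(\eta-\lambda\nabla e)^TB(\pi)+\mbox{constant}.
\]
By (\ref{eq:T}), the Hessian of this function differs from $2\lambda$ times the identity by $O(\lambda z^6+z^{-2})$. It is positive definite by (\ref{eq:lambda}). So there is exactly one minimizing generator $B(p^+)$. Since $x^+$ is a convex combination of minimizing generators, $x^+=B(p^+)$. The last assertion of the lemma follows from the symmetry of (\ref{eq:smooth}).
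\end{proof}

\subsection{The accumulation sets}

\begin{proposition}\label{pr:smooth}
The following statements hold for the proximal convex-concave procedure on programs of the form (\ref{eq:smooth}).
\begin{description}
\item[\rm (a)] There is such a program in $\R^8$, and a nonempty relatively open subset of $X$, such that every starting point in this subset gives a circle as accumulation set.
\item[\rm (b)] For each $d\ge1$ there is such a program in $\R^{2d+6}$ with the following property. For every continuum $\Gamma\subseteq[-1,1]^d$, some starting point gives an accumulation set that a coordinate projection maps homeomorphically onto a translate of $\Gamma$.
\end{description}
In both cases all accumulation points are global minimizers.
\end{proposition}

\begin{proof}
Start within distance $z_0^9$ of $A(p_0)$, where $z_0=z(p_0)>0$ is small. As long as $T(p_\nu)\in P$, Lemma \ref{lm:step} gives the iterates $B(p_1),A(p_2),B(p_3),\dots$, with
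\[
p_{\nu+1}=T(p_\nu)+O(z_\nu^4),\qquad z_\nu\triangleq z(p_\nu).
\]
In particular $z_{\nu+1}^{-2}-z_\nu^{-2}=2+O(z_\nu)\in[1,3]$. Put $h_\nu\triangleq1/(z_0^{-2}+2\nu)$. Summing the increments first gives $z_\nu^2\le2h_\nu$, and then $z_\nu^{-2}=h_\nu^{-1}+O(h_\nu^{-1/2})$. Consequently
\begin{equation}\label{eq:clock}
z_\nu^2=h_\nu+O(h_\nu^{3/2}),\qquad\sum_\nu h_\nu=\infty,\qquad\sum_\nu h_\nu^{3/2}=O(z_0),
\end{equation}
with constants independent of $z_0$.

(a) Let $p=(z,w)$ with $w\in\R^2=\mathbb C$. Take $T(z,w)=(z-z^3,(1+{\rm i}z^2)w)$ and $p_0=(z_0,1)$. While $\thalf\le|w_\nu|\le2$, we have $T(p_\nu)\in P$ and
\[
w_{\nu+1}=w_\nu\exp\big({\rm i}h_\nu+O(h_\nu^{3/2})\big).
\]
By (\ref{eq:clock}), these bounds on $|w_\nu|$ persist for all $\nu$ if $z_0$ is small. Moreover $|w_\nu|$ converges, and the argument of $w_\nu$ tends to infinity with vanishing increments. Hence the accumulation set of $\{w_\nu\}$ is a circle.

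(b) Let $m=2d$ and $D_j=[2j-1,2j]$. Choose compactly supported, piecewise polynomial $C^2$ functions $G:\R\to\R$ and $E:\R\to\R^d$ with two properties. First, $E=e^j$ on $D_j$. Second, $v+G(v)$ equals $0$ at the left endpoint and $2m+1$ at the right endpoint of each $D_j$. For $p=(z,u,w)\in\R\times\R\times\R^d$, set
\[
T(p)\triangleq\big(\,z-z^3,\ u+z^2G(u/z^2),\ w+z^2E(u/z^2)\,\big),
\]
with $T(p)=p$ when $z=0$. Because $G$ and $E$ have compact support, $T$ is continuous, its first derivatives are bounded, and (\ref{eq:T}) holds.

Given $\Gamma$, let $\{\omega_\nu\}$ and $\{j_\nu\}$ be provided by Lemma \ref{lm:walk} for the steps $h_\nu$. Consider the starting points $A(z_0,z_0^2v_0,\omega_0)$ with parameter $v_0$, and put $v_\nu\triangleq u_\nu/z_\nu^2$. We construct nested compact intervals $J_0\supseteq J_1\supseteq\cdots$ such that $p_0,\dots,p_\nu$ are defined and continuous in $v_0$ on $J_\nu$, and $v_\nu$ maps $J_\nu$ onto $D_{j_\nu}$.

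Take $J_0=D_{j_0}$, and suppose that $J_\nu$ has been found. On $J_\nu$ we have $w_{k+1}=w_k+z_k^2e^{j_k}+O(z_k^4)$ for $k<\nu$. Hence $\|w_\nu-\omega_\nu\|=O(z_0)$ by (\ref{eq:clock}). Also $u_\nu=O(z_\nu^2)$. So $T(p_\nu)\in P$, provided $z_0$ is below a threshold that does not depend on $\nu$. Thus $p_{\nu+1}$ is defined on $J_\nu$. It is continuous there, because it is a block of $x^{\nu+1}$ and $x\mapsto x^+$ is continuous. Furthermore,
\[
v_{\nu+1}=v_\nu+G(v_\nu)+O(z_\nu^2).
\]
So $v_{\nu+1}$ takes values below $1$ and above $2m$ on $J_\nu$. By the intermediate value theorem, it maps some compact subinterval $J_{\nu+1}$ onto $D_{j_{\nu+1}}$.

Choose $v_0\in\bigcap_\nu J_\nu$. The increments of $w_\nu-\omega_\nu$ are $O(h_\nu^{3/2})$, so this difference converges to some $\tau\in\R^d$. The accumulation set of $\{w_\nu\}$ is $\Gamma+\tau$.

In both cases, all coordinates of $p_\nu$ other than $w_\nu$ tend to zero. When $z(p)=0$, we have $A(p)=B(p)=(p,\|p\|^2,p,\|p\|^2)$, and $\zeta$ vanishes at this point. The assertions about $\{x^\nu\}$ follow.
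\end{proof}

\noindent{\bf Remark.} In (\ref{eq:smooth}), $\phi_\cc=0$ is polyhedral and $X$ is not. The roles can be reversed. Replace $X$ by a polytope containing it, and take $\phi_\cc={\rm dist}(\bullet,X)$. In the setting of Lemma \ref{lm:step}, the linearized constraint becomes ${\rm dist}(y,X)\le g_1(x)\ell(y)$. The old solution $x^+$ satisfies it. Since $x^+$ minimizes $\Lambda$ on $X$, every $y$ that satisfies it obeys
\[
\eta^T(y-x^+)\ge\lambda\ell(y)-\|\nabla\Lambda\|\,{\rm dist}(y,X)\ge\Big(\frac{\lambda}{g_1(x)}-\|\nabla\Lambda\|\Big){\rm dist}(y,X)\ge0.
\]
The last inequality holds for small $z$, because $\|\nabla\Lambda\|=O(\lambda)$ and $g_1(x)=O(z^8)$. So the iterates in Proposition \ref{pr:smooth} are unchanged. Hence neither half of the polyhedral CQ is enough for convergence.\hfill$\Box$

\section{Sequential Convergence: The Two CQs}\label{sec:positive}

We now show that either CQ of \cite{PRA} rules out the behavior found above. As in \cite{BP16}, we work with the optimal value of the subproblem. The final summation is the usual one in Kurdyka--{\L}ojasiewicz arguments \cite{ABS}.

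We use three standard facts \cite{BCR,vdD}. Sets described by first-order formulas in semi-algebraic data are semi-algebraic. A semi-algebraic family of nonempty sets has a semi-algebraic selection. A semi-algebraic function $f$ of one variable $r>0$ is, for small $r$, either zero or the sum of a convergent Puiseux series with leading term $cr^\alpha$, $c\ne0$. In particular, $f$ is differentiable for small $r$, and as $r\downarrow0$,
\begin{equation}\label{eq:puiseux}
rf'(r)=O(|f(r)|),\qquad\mbox{and}\qquad rf'(r)\to0\ \mbox{ if $f$ is bounded.}
\end{equation}

\begin{proposition}\label{pr:convergence}
Let $X$ and all functions in (\ref{eq:P}) be semi-algebraic, and let $\{x^\nu\}$ be a bounded sequence generated by Algorithm II. Assume that one of the following holds:
\begin{description}
\item[\rm (a)] the pointwise Slater CQ holds at some accumulation point;
\item[\rm (b)] the polyhedral CQ holds.
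\end{description}
Then $\sum_\nu\|x^{\nu+1}-x^\nu\|<\infty$, so the whole sequence converges.
\end{proposition}

\begin{proof}
Let $\bar x$ be an accumulation point, satisfying the CQ in case (a). Subtracting a constant from $\phi$, we may assume that $r_\nu\triangleq\zeta(x^\nu)\downarrow\zeta(\bar x)=0$. If some $r_\nu$ is zero, the sequence is eventually constant by (\ref{eq:decrease}). So assume that all $r_\nu$ are positive.

Let $U$ be a closed ball around $\bar x$, so small that every index $j$ active at a point of $U\cap X$ is active at $\bar x$. In case (a), also require that for each such $j$ there are $\wh y\in X$ and $\delta>0$ with $c_j(\wh y;x)\le-\delta$ for all $x\in U\cap X$. We claim that there is $\beta\in(1,2)$ such that
\begin{equation}\label{eq:claim}
\zeta(x)-V_{ij}(x)\ge\zeta(x)^\beta
\end{equation}
whenever $x\in U\cap\wh X$, the pair $(i,j)$ is active at $x$, and $\zeta(x)>0$ is small enough.

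It suffices to prove the claim for one fixed pair. Let $D(r)$ be the infimum of $\zeta(x)-V_{ij}(x)$ over the points $x$ in question with $\zeta(x)=r$, truncated above at $1$. This function is semi-algebraic. If its leading exponent is less than $2$, the claim holds. Otherwise $D(r)=O(r^2)$, and there is a semi-algebraic curve $x(r)$ of such points with
\[
\zeta(x(r))=r,\qquad\Delta(r)\triangleq r-V(r)=O(r^2),\qquad\mbox{where }V(r)\triangleq V_{ij}(x(r)).
\]
By (\ref{eq:puiseux}), $V'(r)\to1$. We will reach a contradiction by showing that $V'(r)\to0$.

Let $y(r)$ solve the subproblem at $x(r)$. Put $u\triangleq y-x$, $g\triangleq\nabla\psi_i(x)$ and $h\triangleq\nabla\psi_{\cc,j}(x)$, all regarded as functions of $r$. Strong convexity gives $\thalf\|u\|^2\le\Delta$, so $u=O(r)$. By (\ref{eq:puiseux}),
\begin{equation}\label{eq:small}
u^Tf'\to0\qquad\mbox{for every bounded semi-algebraic curve $f$ in $\R^n$.}
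\end{equation}

{\sl Case} (a). Select a Lagrange multiplier $\lambda(r)\ge0$ semi-algebraically. It is bounded, because $V\le Q_i(\wh y;x)-\lambda\delta$. For fixed small $\bar r$ and all nearby $r$,
\[
V(r)\le Q_i(y(\bar r);x(r))+\lambda(r)\,c_j(y(\bar r);x(r)),
\]
with equality at $r=\bar r$. The two sides therefore have the same derivative at $\bar r$. This gives
\[
V'=-u^T(x'+g'+\lambda h')+\lambda'c_j(y;x).
\]
The last term vanishes: if $c_j(y;x)<0$, then $\lambda$ attains its minimum value $0$, so $\lambda'=0$. Hence $V'\to0$ by (\ref{eq:small}).

{\sl Case} (b). The set $\wh X^j$ is described by finitely many continuously differentiable inequalities $f_k\le0$. They are the affine inequalities of $X$, and the affine pieces of $\phi_\cc$ minus $\psi_{\cc,j}$. The set $\wh Y^j(x)$ is the polyhedron obtained by linearizing all of them at $x$. Hence we can select $\xi\in\partial\phi(y)$ and $\lambda_k\ge0$, semi-algebraically in $r$, with
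\[
v\triangleq\xi-g+u=-\sum_k\lambda_k\nabla f_k(x),\qquad\lambda_k\big(f_k(x)+\nabla f_k(x)^Tu\big)=0.
\]
The vector $v$ is bounded, although the $\lambda_k$ need not be. It is a subgradient of $Q_i(\bullet;x)$ at $y$, so
\begin{equation}\label{eq:slack}
\sum_k\lambda_k|f_k(x)|=-v^Tu\le Q_i(x;x)-Q_i(y;x)=\Delta=O(r^2).
\end{equation}
The subgradient inequality implies $(\phi\circ y)'=\xi^Ty'$. Differentiating $V=Q_i(y;x)$ therefore gives
\[
V'=v^Ty'-u^T(x'+g')=-\sum_k\lambda_k(f_k\circ x)'+(v^Tu)'-u^T(v'+x'+g').
\]
The first two terms on the right are $O(r)$ by (\ref{eq:puiseux}) and (\ref{eq:slack}). The third tends to zero by (\ref{eq:small}). Again $V'\to0$, and (\ref{eq:claim}) is proved.

Suppose now that $x^\nu\in U$ and that $\nu$ is large. By (\ref{eq:value}) and (\ref{eq:claim}),
\[
r_\nu-r_{\nu+1}\ge r_\nu^\beta+\thalf\|x^{\nu+1}-x^\nu\|^2\ge r_\nu^{\beta/2}\|x^{\nu+1}-x^\nu\|.
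\]
With $\theta\triangleq1-\beta/2\in(0,1)$, the concavity of $r^\theta$ yields
\[
\|x^{\nu+1}-x^\nu\|\le(r_\nu^\theta-r_{\nu+1}^\theta)/\theta.
\]
Choose a large index $\nu_0$ for which $\|x^{\nu_0}-\bar x\|+r_{\nu_0}^\theta/\theta$ is less than the radius of $U$. By induction, all later iterates lie in $U$, and their steps have total length at most $r_{\nu_0}^\theta/\theta$.
\end{proof}

We close with two remarks.

\medskip
$\bullet$ Under the assumptions of \cite[Proposition 15]{PRA}, the limit in case (a) is B-stationary. In case (b) it need not be. Minimize $x$ on $[-1,1]$ subject to $0\le x^2$, starting at $x^0=1$. Then $x^{\nu+1}=\thalf x^\nu\to0$, and the multipliers are unbounded.

\medskip
$\bullet$ Our counterexamples use either at least two quadratic pieces or one piece that is not quadratic. We do not know whether a bounded sequence can fail to converge for semi-algebraic data with a single quadratic piece $\psi_{\cc,1}$.

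\noindent{\bf Appendix: Proof of Lemma \ref{lm:walk}.}
Since $\Gamma$ is connected, any two of its points are joined by a finite chain in $\Gamma$ with arbitrarily small gaps. For $k=1,2,\dots$, take a chain with gaps below $1/k$ that starts where the previous chain ended and visits all points of a finite $1/k$-net of $\Gamma$. Concatenating these chains gives points $y^0,y^1,\dots$ of $\Gamma$ with $\|y^i-y^{i-1}\|\to0$ and with accumulation set $\Gamma$.

Put $\omega_0=y^0$. In stage $i=1,2,\dots$, treat the $d$ coordinates in turn. Move the current coordinate toward the corresponding coordinate of $y^i$, in either direction if they are equal. Take at least one step, and stop as soon as the target value is reached or passed. Each stage is finite because $\sum_\nu h_\nu=\infty$.

At the end of stage $i$, every coordinate differs from that of $y^i$ by at most the first step length of the stage. This length is at most $1$ and tends to zero with $i$. During a stage, each coordinate stays between its values at the beginning and at the end of the stage. Hence the walk remains in $[-2,2]^d$, and its largest distance from $y^i$ during stage $i$ tends to zero. Its accumulation set is therefore $\Gamma$.\hfill$\Box$

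\end{document}
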